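# Success Conditioning as Rare-Event Amplification: The Power Law Obeyed by Imitating Success

Claude

*Autonomous unpublished manuscript*

## Abstract

Success conditioning improves a policy by imitating the actions on its successful trajectories. The update stays inside a $\chi^2$ trust region, which suggests that it cannot make rare behavior common. We ask how far this holds for whole trajectories. Suppose the behavior policy succeeds with probability at least $v$ from every non-terminal state. We prove that after $k$ rounds, an event of initial probability $\delta$ has probability at most $5\delta^{v/(v+k(1-v))}$, whatever the horizon and the dynamics. The exponent is optimal for one round, where it equals $v$, and asymptotically optimal as $k$ grows. Keeping a fraction $v$ of the failed trajectories gives the same guarantee even when success probabilities are arbitrarily small.

The same exponent governs learning: the minimax rate for matching the success-conditioned policy from $n$ successful trajectories is $n^{-v}$. Maximum likelihood attains this rate for $v<1/2$ and misses it for $v>1/2$. Adding one clipped term to the loss attains it for every $v$.

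## 1. Introduction

Success conditioning runs a policy, discards the episodes that failed, and trains on the rest. Russo (2026) showed that this update solves a trust-region problem. Its $\chi^2$ movement at each state equals its relative advantage there, and performance never falls. He concludes that the exact update is conservative and does not cause harmful distribution shift.

The trust region constrains individual decisions, at the states that successful training episodes visit. Harm is usually a property of an entire episode, such as exhausting a resource or entering a situation that nobody has tested. With deterministic dynamics, the new policy replays successful episodes, so such events are easy to control. With stochastic dynamics, as Russo points out, it copies the actions of those episodes without their luck. It may then spend its time where the data are thin.

This leads to our question: *if the behavior policy almost never does something, how often can the success-conditioned policy do it?*

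### 1.1 Our Contribution

The answer is a power law. Its exponent is set by the *floor* $v$, a lower bound on the behavior policy's success probability from non-terminal states.

> **The Amplification Law.** After $k$ rounds of success conditioning, every event $E$ satisfies
> $$P_{\pi_k}(E)\le 5\,P_{\pi_0}(E)^{\frac{v}{v+k(1-v)}}.$$
> The exponent is the best possible for $k=1$. Its ratio to the best possible exponent tends to one as $k\to\infty$.

> **The Statistical Price of Luck.** Given $n$ successful trajectories and a finite class $\Pi$ containing the success-conditioned policy, the minimax shortfall from that policy's success rate has order $(\log|\Pi|/n)^{v}$. Neither the horizon nor a distribution-shift coefficient appears.

The closest earlier result comes from cryptography, where the same update is an attack on coin-flipping protocols. Berman, Haitner and Tentes (2018) proved that one round obeys a power law with some positive exponent. We identify the optimal one. Even with that exponent, composing the one-round bound $k$ times gives only $v^k$, whereas the truth has order $1/k$. For $v=1/2$ and ten rounds, our exponent is $1/11$ in place of $1/1024$.

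**Outline of the paper.** Section 2 sets up the model, and Section 3 gives an example of amplification. Section 4 states the amplification law and its consequences. Section 5 treats learning from data. Section 6 discusses earlier work, and Section 7 lists limitations. Proofs are in the appendix.

## 2. Markov Decision Process Formulation

We use the model of Russo (2026), with finitely many states and actions. A trajectory $\tau=(S_1,A_1,\dots,S_T)$ starts at a random non-terminal state and stops on reaching a terminal one. Each terminal state is a success or a failure, and $R(\tau)\in\{0,1\}$ records which. Episode lengths need not be bounded. A *problem* is such an MDP together with a behavior policy $\pi_0$.

Write $\rho(\pi)$, $V_\pi(s)$ and $Q_\pi(s,a)$ for the success probability of $\pi$ overall, from $s$, and after taking $a$ at $s$. At terminal states, $V_\pi$ is $0$ or $1$. Like Russo, we assume $V_{\pi_0}(s)>0$ at every non-terminal state.

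**Success conditioning.** By Bayes' rule, repeated conditioning on success produces the policies
$$\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\,\frac{Q_{\pi_k}(s,a)}{V_{\pi_k}(s)}.\tag{1}$$
We also write $\pi_+$ for $\pi_1$. The one earlier result we rely on is monotone improvement: $V_{\pi_{k+1}}(s)\ge V_{\pi_k}(s)$ for all $s$ (Russo, 2026, Corollary 4.5). In particular, success stays reachable from every non-terminal state, so $T$ has finite mean under each $\pi_k$.

### 2.1 Some Notation

- $V_k,Q_k,\rho_k$ abbreviate $V_{\pi_k},Q_{\pi_k},\rho(\pi_k)$.
- $P_k$ and $\mathbb E_k$ denote the trajectory law and expectation under $\pi_k$.
- $P^+=P_0(\cdot\mid R=1)$ is the law of the training data, with expectation $\mathbb E^+$. It generally differs from $P_1$.
- $L_\pi(\tau)=\prod_{t<T}\pi(A_t\mid S_t)/\pi_0(A_t\mid S_t)$ is the trajectory likelihood ratio.

## 3. Luck and the Amplification of Rare Events

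### 3.1 A Small Update with a Large Effect

**Example 3.1 (Persist or quit).** There is one non-terminal state. The action *persist* succeeds with probability $\epsilon$ and otherwise returns to that state. The action *quit* ends the episode, succeeding with probability $q$. The behavior policy quits with probability $\epsilon r/(1+\epsilon r)$.

Take $q=0$, $r=1$ and $\epsilon=0.01$. The behavior policy succeeds half the time, and $\pi_+$ never quits. The update looks mild. Its $\chi^2$ movement at the state is $0.01$, and the expected total along a successful trajectory, which is the trust-region radius, is $0.505$.

Now consider the event that the episode is still running after 700 actions. Its probability rises from $(0.99/1.01)^{700}\approx8\times10^{-7}$ to $0.99^{700}\approx9\times10^{-4}$. Longer runs are amplified by arbitrarily large factors. Under $\pi_0$, unlucky episodes end in quitting and are filtered out. Under $\pi_+$, they continue.

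### 3.2 The Floor

**Definition 3.2.** A problem has *floor* $v\in(0,1)$ if $V_0(s)\ge v$ at every non-terminal state.

Individual actions may still lead to certain failure. When transitions are deterministic, the product defining $L_{\pi_+}$ telescopes to $R/V_0(S_1)$. A floor then gives the linear bound $P_1(E)\le P_0(E)/v$. Example 3.1 has floor $1/2$ and satisfies no linear bound: the probability of a long run is replaced by roughly its square root.

## 4. Success Conditioning as Power-Law Amplification

### 4.1 The Amplification Law

For $v\in(0,1)$ and $k\ge1$, put
$$K=\frac{k(1-v)}{v},\qquad \alpha=\frac1{1+K}=\frac{v}{v+k(1-v)}.$$
Let $B_v$ be the event that the trajectory visits a non-terminal state with $V_0(s)<v$. It is empty when the problem has floor $v$.

**Proposition 4.1.** In every problem, every event $E$ satisfies
$$P_k(E\setminus B_v)\le5\,P_0(E)^\alpha .$$

The proof treats all rounds together, using the cumulative failure probability
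$$W(s)=\sum_{i=0}^{k-1}\bigl(1-V_i(s)\bigr).\tag{2}$$
Moving away from $\pi_0$ uses up $W$, and at most $k(1-v)$ is available at any state above the floor. Different rounds may favor different actions, but monotone improvement gives the resulting cross terms the right sign. As a result, $W$ times a suitable power of the likelihood ratio is a supermartingale.

### 4.2 Sharpness of the Exponent

Let $\alpha_k^*(v)$ be the supremum of the exponents $\beta$ for which some constant $C$ gives $P_k(E)\le CP_0(E)^\beta$ for all events in all problems with floor $v$.

**Proposition 4.2.** We have $\alpha_1^*(v)=v$. Whenever $K\ge1$,
$$K-\frac2v\log K\;\le\;\frac1{\alpha_k^*(v)}\;\le\;K+1 .$$

Example 3.1 supplies both lower bounds on amplification, so one state and two actions suffice. With floor $0.1$, for instance, one round can raise a probability of $10^{-6}$ to about $1/4$.

### 4.3 When the Trust Region Extends to Trajectories

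For one round we can find the exact worst case of every positive moment of the likelihood ratio, and hence of every Rényi divergence of order above one.

**Proposition 4.3.** In a problem with floor $v$, for $0<\lambda<1/K$,
$$\mathbb E_k\bigl[L_{\pi_k}^\lambda\bigr]\le1+\frac{\lambda\sum_{i<k}(1-\rho_i)}{v(1-\lambda K)}.$$
For $k=1$ and fixed $\rho_0\in[v,1)$, the right side is the supremum over such problems, and the supremum is infinite for $\lambda\ge1/K$. In particular,
$$\sup\ \chi^2(P_1\,\|\,P_0)=\begin{cases}\dfrac{1-\rho_0}{2v-1},&v>1/2,\\[2mm] \infty,&v\le1/2.\end{cases}$$

Thus a floor guarantees a $\chi^2$ trust region on trajectories exactly when it makes success more likely than failure.

### 4.4 Problems Without a Useful Floor

Proposition 4.1 holds for every threshold $v$, so it also applies when some states are nearly hopeless.

**Corollary 4.4.** In every problem, for every $v\in(0,1)$,
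$$P_k(E)\le\frac{\sum_{i<k}(1-\rho_i)}{1-v}+5P_0(E)^\alpha .$$
Moreover, for $\rho\in(0,1)$, taking the supremum over all problems and events,
$$\lim_{\delta\to0}\ \sup\{P_1(E):\rho_0\ge\rho,\ P_0(E)\le\delta\}=1-\rho .$$

In the worst case, all of the old failure probability moves to behavior that was almost never observed. A small change to the filter prevents this.

**Corollary 4.5.** Suppose each round keeps every success and keeps each failure independently with probability $v$, so that
$$\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\bigl(v+(1-v)Q_k(s,a)\bigr).$$
Then in every problem the true success probability is nondecreasing in $k$, and $P_k(E)\le5P_0(E)^\alpha$ for every event. The exponent is again asymptotically optimal as $k\to\infty$.

## 5. Success Conditioning from Data

### 5.1 From Training Loss to Deployment

The excess imitation loss of a policy $\hat\pi$ is
$$\Delta=\mathbb E^+\Bigl[\sum_{t<T}\log\frac{\pi_+(A_t\mid S_t)}{\hat\pi(A_t\mid S_t)}\Bigr].$$
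Russo bounds the deployment error by $\sqrt{M\Delta/2}$. In his proof, $M$ is the largest ratio of a state's occupancy under $P_1$ to its occupancy under $P^+$. This ratio can be arbitrarily large at a fixed floor, as in the problems of Appendix A.8. The amplification law removes it.

**Proposition 5.1.** In a problem with floor $v\ne1/2$, every policy $\hat\pi$ satisfies
$$|\rho(\hat\pi)-\rho(\pi_+)|\le\frac{60}{|1-2v|}\,\Delta^{\min\{v,1/2\}}.$$
No larger exponent is valid with a constant depending only on $v$.

At $v=1/2$, applying the result with floor $1/2-1/\log(1/\Delta)$ gives $O(\sqrt\Delta\log(1/\Delta))$ as $\Delta\to0$.

### 5.2 The Minimax Rate

A learner knows $\pi_0$, a floor $v$, and a finite policy class $\Pi$ containing $\pi_+$. It observes independent trajectories $\tau_1,\dots,\tau_n\sim P^+$. Its *shortfall* is $\mathbb E[\rho(\pi_+)-\rho(\hat\pi)]$.

Put $D=1+\log|\Pi|$ and $\gamma=5(n/D)^{1-v}$, and define
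$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \sum_{j=1}^n\Bigl[\underbrace{\log L_\pi(\tau_j)}_{\text{imitation}}+\underbrace{\tfrac15\min\{L_\pi(\tau_j)/\gamma,\,1\}}_{\text{clipped importance weight}}\Bigr].\tag{3}$$
The first term alone gives ordinary supervised fine-tuning on the successes.

**Proposition 5.2.** Let $v\in(0,1)$.

1. The estimator (3) has shortfall at most $55(D/n)^v$.
2. There is $c_v>0$ such that, for all integers $1\le d\le n$, some family of problems with floor $v$, sharing $\pi_0$ and a class of size $2^d$, forces every learner to have worst-case shortfall at least $c_v(d/n)^v$. The learner may output any policy, and may receive $n$ unfiltered, labeled trajectories instead.

**Proposition 5.3.** For $v\neq1/2$, maximum likelihood over $\Pi$ has shortfall at most $\frac{60}{|1-2v|}(2D/n)^{\min\{v,1/2\}}$. For every $v$, its worst-case shortfall is $\Omega(n^{-1/2})$, even when $|\Pi|=2$.

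Below $v=1/2$, the main difficulty is states missing from the data, and plain imitation is rate-optimal. Above $1/2$, the main error of imitation comes from choosing between policies that fit the data almost equally well. The clipped term resolves these near-ties in favor of the better policy.

## 6. Related Literature

### 6.1 Success Conditioning

The model, the trust-region view and the distinction between $P^+$ and $P_1$ are taken from Russo (2026). Paster et al. (2022) describe how outcome-conditioned methods can rely on luck. Štrupl et al. (2022) and Brun and Sun (2026) prove convergence of the iteration, and the latter give iteration bounds. Sarangi and Sinha (2026) compare success conditioning with contrastive training. These convergence and comparison results concern the quality of the resulting policy. Ours concern the probabilities of arbitrary events.

### 6.2 Coin Flipping

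If the environment is viewed as a second player, (1) is the random-continuation attack of Haitner and Omri (2011). Berman, Haitner and Tentes (2018) iterate it. They show that the probability of reaching likelihood ratio $\gamma$ in one round, without first meeting a low-value state, is $O(\gamma^{-c})$ for some $c>0$ depending on the threshold (their Equation 5). They note that this extends to the iterated attack.

The qualitative power law and the restriction to states above a threshold are therefore theirs. So is the one-round device of multiplying a power of the likelihood ratio by an affine function of the value. We add the optimal one-round exponent, the exact moments, the joint potential (2) with its asymptotically optimal dependence on $k$, and the statistical results.

### 6.3 Coverage and Imitation

The linear bound of Section 3.2 is the guarantee enjoyed by quantilizers (Taylor, 2016). Liu (2026, Theorem 8) proves power-law coverage for a different policy, the optimum of a KL-regularized MDP. He bounds a likelihood-ratio moment of order $\beta/(6H)$, where $\beta$ is the temperature and $H$ the effective horizon, and shows that stochastic transitions can make a power necessary. Passing from conditional entropy bounds to power tails is a classical theme in martingale theory (Kazamaki, 1994).

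The telescoping in Lemma A.1 is related to mirror-descent analyses of policy optimization (Agarwal et al., 2021). Our likelihood arguments use the standard Hellinger method (Zhang, 2006), which Foster et al. (2024) applied to imitation when training and deployment share their dynamics. Truncated importance weights are also standard (Ionides, 2008; Swaminathan and Joachims, 2015).

## 7. Limitations and Open Directions

For fixed $k\ge2$ we do not determine $\alpha_k^*(v)$ exactly, and the lower estimate in Proposition 4.2 is informative only for large enough $k$. We have not optimized the numerical constants. The bounds are weak when $v$ is very small, although our examples show that this is unavoidable in the worst case.

The learning results cover one round and a finite class containing the target. They do not address computation. It would be useful to adapt (3) to an unknown floor, and to learn whether the $1/k$ exponent survives when every round is fitted from data.

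## A. Proofs

Fix $k$. Write $\xi(s,a)=\pi_k(a\mid s)/\pi_0(a\mid s)$ and $L_t=\prod_{j<t}\xi(S_j,A_j)$, so that $L_T=L_{\pi_k}$. Supermartingales are taken with respect to the histories $H_t=(S_1,A_1,\dots,S_t)$ and are frozen at termination.

Define $W$ by (2) at all states, and put $W(s,a)=\sum_{i<k}(1-Q_i(s,a))$. This is the expected value of $W$ at the next state.

### A.1 A One-Step Inequality for All Rounds

**Lemma A.1.** Fix a non-terminal state $s$, and let $\mathbb E$ average over $a\sim\pi_k(\cdot\mid s)$. Then
$$0\le V_0(s)\,\mathbb E[\log\xi]\le W(s)-\mathbb E[W(s,a)].\tag{4}$$
If $\lambda>0$ and $\eta\ge0$ satisfy $\lambda(W(s)+\eta)\le V_0(s)$, then also
$$\mathbb E\bigl[\xi^\lambda\,(W(s,a)+\eta)\bigr]\le W(s)+\eta.\tag{5}$$

*Proof.* On the support of $\pi_k(\cdot\mid s)$, let $y_i=\pi_i(a\mid s)/\pi_k(a\mid s)$ for $0\le i\le k$. These ratios are positive and satisfy
$$\mathbb E y_i\le1,\qquad y_0=1/\xi,\qquad y_k=1,\qquad Q_i/V_i=y_{i+1}/y_i .$$
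Put $g_i=V_i(s)-V_{i-1}(s)$, which is nonnegative by monotone improvement. Using $x-1\ge\log x$ and summing by parts,
$$W(s)-W(s,a)=\sum_{i<k}(Q_i-V_i)\ge\sum_{i<k}V_i\log\frac{y_{i+1}}{y_i}=V_0\log\xi-\sum_{i=1}^{k-1}g_i\log y_i.\tag{6}$$
Jensen's inequality gives $\mathbb E\log y_i\le0$ for every $i$, including $i=0$. This proves (4).

For (5), put
$$z=\lambda\log\xi,\qquad U=W(s)+\eta,\qquad b=V_0/\lambda,\qquad G=\sum_{i=1}^{k-1}g_i.$$
Then $G\le1-V_0\le U\le b$, and (6) reads
$$W(s,a)+\eta\le U-bz+\sum_{i=1}^{k-1}g_i\log y_i .$$
Multiply by $e^z$. The inequality $\log(ye^{-z})\le ye^{-z}-1$ gives $e^z\log y\le y-e^z+ze^z$. Taking expectations and using $\mathbb Ey_i\le1$,
$$\mathbb E\bigl[e^z(W(s,a)+\eta)\bigr]\le\mathbb E[e^z(U-bz)]+G\,\mathbb E[1-e^z+ze^z].$$
Since $1-e^z+ze^z\ge0$, we may replace $G$ by $b$. The right side becomes $b-(b-U)\mathbb Ee^z$. This is at most $U$, because $\mathbb Ee^z\ge e^{\mathbb Ez}\ge1$. ∎

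### A.2 Proof of Proposition 4.1

Let $\delta=P_0(E)$. The claim is immediate if $\delta=0$, since $P_k\ll P_0$, or if $\delta^\alpha\ge1/5$. Otherwise set $\lambda=1/K$ and $\gamma=\delta^{\alpha-1}>1$, so that $\gamma\delta=\gamma^{-\lambda}=\delta^\alpha$.

Let $N$ be the first time at which $S_t$ is terminal or has $V_0(S_t)<v$. Outside $B_v$ we have $N=T$. Hence $\delta\ge\mathbb E_k[\mathbf 1_{E\setminus B_v}/L_N]$, and
$$P_k(E\setminus B_v)\le\gamma\delta+\mathbb E_k\bigl[(1-\gamma/L_N)_+\bigr].\tag{7}$$
We show that the last term is at most $(e^2/2)\gamma^{-\lambda}$. Its integrand vanishes when $N=1$, so we may condition on an initial state with $V_0(S_1)\ge v$.

*Step 1: a supermartingale.* For $t<N$, monotone improvement gives $\lambda W(S_t)\le\lambda k(1-v)=v\le V_0(S_t)$. By (5) with $\eta=0$, the process $L_t^\lambda W(S_t)$, stopped at $N$, is a nonnegative supermartingale under $P_k$. It starts at a value of at most $v/\lambda$.

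*Step 2: stopping before the ratio reaches $\gamma$.* Put $x_t=\lambda\log(\gamma/L_t)$. Then $x_1>\log5>1$. Before time $N$ we have $\xi\le v^{-k}$, so one step lowers $x_t$ by at most
$$\lambda k\log(1/v)=\frac{v\log(1/v)}{1-v}\le1 .$$
Let $\sigma$ be the first $t\le N$ with $x_t\le2$. If there is none, set $\sigma=\infty$. In that case $L_N<\gamma$ and the integrand in (7) vanishes. If $\sigma<\infty$, then $1<x_\sigma\le2$.

*Step 3: the rest of the episode.* For all $Y,\theta>0$,
$$\theta\,(1-e^\theta/Y)_+\le\log Y+1/Y-1.\tag{8}$$
Indeed, the right side is nonnegative. Also, $\log Y\ge\theta+1-e^\theta/Y$ shows that it is at least $\theta-(e^\theta-1)/Y\ge\theta-\theta e^\theta/Y$.

On $\{\sigma<\infty\}$, take $Y=L_N/L_\sigma$ and $\theta=x_\sigma/\lambda$, so that $e^\theta/Y=\gamma/L_N$. Since $1/L_t$ is a supermartingale under $P_k$, we have $\mathbb E_k[1/Y\mid H_\sigma]\le1$. Summing (4) over $\sigma\le t<N$ gives $\mathbb E_k[\log Y\mid H_\sigma]\le W(S_\sigma)/v$. The summation is valid because the increments are bounded and $T$ has finite mean. Therefore
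$$\mathbb E_k\bigl[(1-\gamma/L_N)_+\mid H_\sigma\bigr]\le\frac{\lambda W(S_\sigma)}{v\,x_\sigma}\le\frac{e^2}2\,\gamma^{-\lambda}\,\frac\lambda v\,L_\sigma^\lambda W(S_\sigma).$$
The last step uses $e^x/x\le e^2/2$ on $[1,2]$ and $e^{-x_\sigma}=\gamma^{-\lambda}L_\sigma^\lambda$.

By Step 1 and optional stopping, $\mathbb E_k[L_\sigma^\lambda W(S_\sigma);\sigma<\infty]\le v/\lambda$. Thus (7) is at most $(1+e^2/2)\delta^\alpha<5\delta^\alpha$. ∎

### A.3 Proof of Proposition 4.2

Proposition 4.1 gives $1/\alpha_k^*\le K+1$. For the other direction, consider Example 3.1. Write the odds of quitting under $\pi_i$ as $\epsilon r_i$. The Bellman equation and (1) give
$$V_i=\frac{1+qr_i}{1+r_i},\qquad r_{i+1}=\frac{qr_i}{\epsilon+(1-\epsilon)V_i}\le\frac{qr_i}{V_i}.$$
Let $E_m$ be the event that the episode is still running after $m$ actions. Then $P_i(E_m)=\bigl((1-\epsilon)/(1+\epsilon r_i)\bigr)^m$. Whenever the example has floor $v$, letting $m\to\infty$ shows that
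$$\alpha_k^*(v)\le\frac{\log(1+\epsilon r_k)-\log(1-\epsilon)}{\log(1+\epsilon r_0)-\log(1-\epsilon)}.\tag{9}$$

*One round.* Take $q=0$ and $r_0=(1-v)/v$. Then $V_0=v$ and $r_1=0$. As $\epsilon\to0$, the right side of (9) tends to $v$.

*Many rounds.* Take $q=v$, which guarantees the floor, and $r_0=K-\frac2v\log K$. We may assume $r_0>0$, since otherwise there is nothing to prove. We have $r_{i+1}\le f(r_i)$, where
$$f(r)=r\Bigl(1-\frac{1-v}{1+vr}\Bigr).$$
The increasing function $\phi(r)=r+\frac1v\log r$ satisfies
$$\phi(r)-\phi(f(r))\ge\frac{(1-v)r}{1+vr}+\frac{1-v}{v(1+vr)}=\frac{1-v}v .$$
Since $r_0\le K$, it follows that $\phi(r_k)\le\phi(r_0)-K\le-\frac1v\log K$. Hence $r_k\le1/K$ for every $\epsilon$. Letting $\epsilon\to0$ in (9),
$$\alpha_k^*(v)\le\frac{1+1/K}{1+r_0}\le\frac1{r_0}.\qquad∎$$

### A.4 Proof of Proposition 4.3

Take $\eta=v/\lambda-k(1-v)=v(1-\lambda K)/\lambda>0$. By (5), $L_t^\lambda(W(S_t)+\eta)$ is a nonnegative supermartingale. Therefore
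$$\eta\,\mathbb E_k[L_T^\lambda]\le\eta+\mathbb E[W(S_1)]=\eta+\sum_{i<k}(1-\rho_i),$$
which is the stated bound.

For sharpness at $k=1$, use Example 3.1 with $q=0$ and $r=K$. Under $\pi_+$, the number of actions is geometric with parameter $\epsilon$, and each action multiplies $L_t$ by $1+\epsilon K$. For $\lambda<1/K$ and small $\epsilon$,
$$\mathbb E_1[L_T^\lambda]=\frac{\epsilon(1+\epsilon K)^\lambda}{1-(1-\epsilon)(1+\epsilon K)^\lambda}\ \xrightarrow{\ \epsilon\to0\ }\ \frac1{1-\lambda K}.$$
Start in this example with probability $(1-\rho_0)/(1-v)$, and otherwise at a state where every action succeeds. The success probability is $\rho_0$, and the moment tends to the stated bound.

In these problems $L_T\ge1$ under $P_1$, so the moment is nondecreasing in $\lambda$. Letting $\lambda\uparrow1/K$ shows that the supremum is infinite for all $\lambda\ge1/K$. Finally, $\chi^2(P_1\|P_0)=\mathbb E_1[L_T]-1$. ∎

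### A.5 Proofs of Corollaries 4.4 and 4.5

By (4), $W(S_t)$ is a nonnegative supermartingale under $P_k$. On $B_v$ it exceeds $1-v$ at some time. The maximal inequality gives $P_k(B_v)\le\sum_{i<k}(1-\rho_i)/(1-v)$, and Proposition 4.1 completes the first claim.

For $k=1$, letting $\delta\to0$ and then $v\to0$ bounds the limit by $1-\rho$. To attain it, start with probability $\rho$ at a state of certain success. Otherwise start at a state where one action, of probability $\delta$, succeeds and the other fails. The event of taking that rare action has $P_0(E)\le\delta$ and $P_1(E)=1-\rho$.

For Corollary 4.5, split each failed terminal state into two copies. One is reached with conditional probability $v$ and is declared a success. Probabilities of the original events are unchanged, and values become $v+(1-v)V_\pi$. The modified problem has floor $v$, and (1) becomes the stated update. Monotone improvement and Proposition 4.1 now apply. This modification turns Example 3.1 with $q=0$ into the example with $q=v$, so A.3 gives asymptotic optimality. ∎

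### A.6 Comparing Deployment with the Training Data

From here on, $k=1$ and the problem has floor $v$.

**Lemma A.2.** For every $b>0$,
$$P_1\bigl(\max_tL_t>5b^{v-1}\bigr)\le5b^v.\tag{10}$$
Let $F$ be the event that the trajectory begins with a member of a given family of prefixes, each ending in an action. Then $P_1(F)\le15P^+(F)^v$.

*Proof.* Let $J=\{\max_tL_t>\gamma\}$. Decomposing by the first crossing gives $P_0(J)\le P_1(J)/\gamma$. Proposition 4.1 then yields $P_1(J)^{1-v}\le5\gamma^{-v}$. Taking $\gamma=5b^{v-1}$ proves (10).

For the second claim, we may assume that no prefix in the family extends another. For a prefix $u=(s_1,a_1,\dots,s_t,a_t)$,
$$P_1(u)=P_0(s_1,a_1,\dots,s_t)\,L_t\,\pi_+(a_t\mid s_t),$$
$$P^+(u)=P_0(s_1,a_1,\dots,s_t)\,\frac{V_0(s_t)}{\rho_0}\,\pi_+(a_t\mid s_t).$$
Thus $P_1(u)\le L_tP^+(u)/v$, which settles the case $P^+(F)=0$. Otherwise put $b=P^+(F)/v$. The prefixes with $L_t\le5b^{v-1}$ contribute at most $5b^v$ to $P_1(F)$. By (10), so do the others. Finally, $10v^{-v}\le10e^{1/e}<15$. ∎

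For a policy $\pi$, define
$$Z_t=\prod_{j<t}\frac{\pi(A_j\mid S_j)}{\pi_+(A_j\mid S_j)},\qquad h(\pi)^2=2\bigl(1-\mathbb E^+\sqrt{Z_T}\bigr).$$
Under $P^+$, the law of $A_t$ given $H_t$ is $\pi_+(\cdot\mid S_t)$. Hence $Z_t$ and $\sqrt{Z_t}$ are nonnegative supermartingales under $P^+$.

**Lemma A.3.** For $v\ne1/2$,
$$|\rho(\pi)-\rho(\pi_+)|\le\frac{60}{|1-2v|}\,h(\pi)^{\min\{2v,1\}}.$$

*Proof.* Write $h=h(\pi)$. For $x\in(0,1)$, let $F_x$ be the event that $Z_t\le1-x$ for some $t$. Let $\sigma$ be the first such time, or $T$ if there is none. Optional stopping gives $\mathbb E^+Z_\sigma\le1$ and $\mathbb E^+\sqrt{Z_\sigma}\ge\mathbb E^+\sqrt{Z_T}$. Therefore $\mathbb E^+(1-\sqrt{Z_\sigma})^2\le h^2$. On $F_x$ we have $1-\sqrt{Z_\sigma}\ge x/2$, so $P^+(F_x)\le(2h/x)^2$.

Since $Z_t$ is determined by the prefix ending in $A_{t-1}$, Lemma A.2 applies to $F_x$. The total variation distance between the trajectory laws of $\pi_+$ and $\pi$ is
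$$\mathbb E_1(1-Z_T)_+\le\int_0^1P_1(F_x)\,dx\le15\int_0^1\min\{1,(2h/x)^{2v}\}\,dx .$$
With $u=2h$, the last integral equals $(u^{2v}-2vu)/(1-2v)$ if $u\le1$, and equals $1$ otherwise. In both cases it is at most $2u^{\min\{2v,1\}}/|1-2v|$. Total variation bounds the difference in success probabilities. ∎

### A.7 Upper Bounds in Propositions 5.1–5.3

*Excess loss.* The inequality $1-x\le-\log x$ gives $h(\hat\pi)^2\le-\mathbb E^+\log Z_T=\Delta$. Apply Lemma A.3.

*Maximum likelihood.* A fixed policy $\pi$ can be selected only if $\prod_j\sqrt{Z_T(\tau_j)}\ge1$. By Markov's inequality, this has probability at most $e^{-nh(\pi)^2/2}$. A union bound gives $\Pr(h(\hat\pi)^2>2x/n)\le|\Pi|e^{-x}$. Since $\int_0^\infty\min\{1,|\Pi|e^{-x}\}\,dx=D$, we obtain $\mathbb E\,h(\hat\pi)^2\le2D/n$. Apply Lemma A.3 and Jensen's inequality.

*The estimator (3).* Fix $\pi\in\Pi$ and put
$$f_\pi=\min\{L_\pi/\gamma,1\},\qquad g=f_\pi-f_{\pi_+},\qquad u=\sqrt{Z_T}-1 .$$
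For $c,z\ge0$, the number $\min\{cz,1\}$ lies between $\min\{c,1\}$ and $z\min\{c,1\}$. Taking $c=\sqrt{L_{\pi_+}/\gamma}$ and $z=\sqrt{Z_T}$ gives $|\sqrt{f_\pi}-\sqrt{f_{\pi_+}}|\le|u|$. Hence $|g|\le2|u|$, and also $|g|\le1$.

For $|x|\le1$ we have $e^x\le1+x+x^2$ and $|e^x-1|\le2|x|$. Therefore
$$\sqrt{Z_T}\,e^{g/10}=e^{g/10}+u+u(e^{g/10}-1)\le1+\frac g{10}+u+0.44\,u^2 .$$
Now $\mathbb E^+u=-h(\pi)^2/2$ and $\mathbb E^+u^2\le h(\pi)^2$, so
$$\mathbb E^+\bigl[\sqrt{Z_T}\,e^{g/10}\bigr]\le\exp(\mathbb E^+g/10).$$

The policy $\pi$ can maximize (3) only if the product of $\sqrt{Z_T}\,e^{g/10}$ over the sample is at least one. This has probability at most $\exp(n\,\mathbb E^+g/10)$. The same union bound and integration as above give
$$\mathbb E\Bigl[\bigl(\mathbb E^+f_{\pi_+}-\mathbb E^+f_{\hat\pi}\bigr)_+\Bigr]\le10D/n .$$

By change of measure, every policy satisfies $\rho(\pi)\ge\rho_0\mathbb E^+L_\pi\ge\rho_0\gamma\,\mathbb E^+f_\pi$. Splitting successful trajectories according to whether $L_T\le\gamma$ gives
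$$\rho(\pi_+)\le\rho_0\gamma\,\mathbb E^+f_{\pi_+}+P_1(L_T>\gamma).$$
Apply (10) with $b=D/n$. The shortfall is at most $10\gamma D/n+5(D/n)^v=55(D/n)^v$. ∎

### A.8 Lower Bounds in Propositions 5.1–5.3

*The family.* Put
$$r=\frac{1-v}v,\qquad \ell=\log\frac{8n}{v(1-v)d},\qquad m=\lceil\ell^2\rceil,\qquad \epsilon=\frac{v\ell}m .$$
Since $\ell>3$, we have $\epsilon<1/3$. Unroll Example 3.1, with $q=0$, into a chain of $m$ states. Persisting without success moves one step along the chain. From the last state, it leads to one of $d$ final states $z_1,\dots,z_d$, chosen uniformly.

At each final state, $\pi_0$ is uniform over two actions that end the episode. One succeeds surely and the other with probability $v$. An unknown bit at each final state determines which is which. This gives $2^d$ problems, and $\Pi$ consists of their success-conditioned policies.

Final states have value $(1+v)/2$ under $\pi_0$. The increasing map $V\mapsto(\epsilon+(1-\epsilon)V)/(1+\epsilon r)$ fixes $v$, so backward induction shows that every problem has floor $v$. They all have the same $\rho_0\ge v$. The policy $\pi_+$ always persists, and
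$$V_1(z_j)=\frac{1+v^2}{1+v}\ge\frac{1+v}2+\frac{(1-v)^2}4.\tag{11}$$

*Reaching the end.* The probability of reaching a final state is $p=(1-\epsilon)^m$ under $\pi_+$ and $\delta=p(1+\epsilon r)^{-m}$ under $\pi_0$. Using $-\epsilon-\epsilon^2\le\log(1-\epsilon)\le-\epsilon$ and $\log(1+x)\ge x-x^2/2$,
$$p\ge e^{-v\ell-1},\qquad \delta\le e^{-\ell+1/2}\le\frac{v(1-v)d}{4n}.$$
One sample from either $P^+$ or $P_0$ visits $z_j$ with probability at most $\delta/(dv)$. So the whole data set visits $z_j$ with probability at most $(1-v)/4$.

*Any learner.* Draw the unknown bits independently and uniformly. The likelihood of a data set that avoids $z_j$ does not depend on the $j$th bit. Given such data, the learner's expected value at $z_j$ is therefore $(1+v)/2$. Given any other data, it is at most one. Hence
$$\mathbb E\,V_{\hat\pi}(z_j)\le\frac{1+v}2+\frac{(1-v)^2}8 .$$
Quitting never helps, so $\rho(\pi)\le1-p+\frac pd\sum_jV_\pi(z_j)$ for every policy, with equality for $\pi_+$. By (11), the average shortfall over the family is at least
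$$\frac{(1-v)^2}8\,p\ \ge\ c_v(d/n)^v,\qquad c_v=\frac{(1-v)^2}{8e}\Bigl(\frac{v(1-v)}8\Bigr)^v .$$
This proves part 2 of Proposition 5.2.

*The exponent $v$ in Proposition 5.1.* Take $d=1$. Let $\hat\pi$ always persist and then act uniformly at the final state. Its excess loss is at most $(\delta/v)\log2\le1/n$. By (11), its deployment error is at least $c_vn^{-v}$. So the exponent cannot exceed $v$.

*The exponent $1/2$.* Take a two-armed bandit with success probabilities $1$ and $v$, and let $\pi_0$ be uniform. Then $\pi_+$ plays the first arm with probability $x=1/(1+v)$. For large $n$, let $\pi'$ play it with probability $x-n^{-1/2}$. This policy has excess loss $O(1/n)$ and deployment error $(1-v)n^{-1/2}$. So the exponent in Proposition 5.1 cannot exceed $1/2$.

Finally, let $\Pi=\{\pi_+,\pi'\}$. By the central limit theorem, the sample log-likelihood ratio of $\pi'$ to $\pi_+$ converges in law to $\mathcal N(-I/2,I)$, where $I=1/(x(1-x))$. Maximum likelihood therefore selects $\pi'$ with probability bounded away from zero. This proves the lower bound in Proposition 5.3. ∎
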